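# How Small Is the Difference? Shorter Proofs and Corrected Bounds for Contrastive ABox Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopmann, Mahmood, Ngonga Ngomo and Tiwari state that, in any description logic, difference-minimal syntactic contrastive explanations can be computed and recognized in polynomial time with an entailment oracle. We replace their construction by one observation: an explanation amounts to two ABoxes that use the same predicates. This gives short proofs of the statement for $\mathcal{ALC}$ and $\mathcal{ALCI}$, and for $\mathcal{EL}$ under one of the two readings that their definition admits. For $\mathcal{EL}$ under the other reading, and for $\mathcal{EL}_\bot$ under both, recognition is coNP-complete. The full statement is therefore false unless P = NP. Under the first reading, we prove it in all four logics for a weaker notion of minimality, which agrees with the original one on conflict-free explanations. The same observation shows that recognizing conflict-minimal syntactic explanations, with fresh individuals allowed, is ExpTime-complete for $\mathcal{EL}_\bot$ and NExpTime-complete for $\mathcal{ALC}$ and $\mathcal{ALCI}$, where coNExpTime had been stated.

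## 1 Introduction

Users of a description logic (DL) knowledge base often need reasons for the answers it gives. An entailment can be traced to a *justification*, a minimal set of statements that produces it [4]. A missing entailment can be addressed by *abduction*, which looks for statements whose addition would produce it [6, 7]. Following Lipton [9], Koopmann et al. [8] combine the two tasks in *contrastive ABox explanations* (CEs). Later work [10] studies contrast under a different definition.

As an example, take the axiom $\mathit{Pilot}\sqcap\exists\mathit{holds}.\mathit{Valid}\sqsubseteq\mathit{MayFly}$ and the assertions

$$\mathit{Pilot}(\mathit{ann}),\ \mathit{holds}(\mathit{ann},l_1),\ \mathit{Valid}(l_1),\ \mathit{Pilot}(\mathit{ben}),\ \mathit{holds}(\mathit{ben},l_2).$$

Why may Ann fly, but not Ben? A CE answers with the pattern $\{\mathit{Pilot}(x),\mathit{holds}(x,y),\mathit{Valid}(y)\}$, instantiated once for each of them. The first two atoms are their commonality, and the missing assertion $\mathit{Valid}(l_2)$ is the difference.

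The central algorithmic result of [8], on which its implementation rests, concerns making the difference subset-minimal.

> **(★)** [8, Theorem 11] With an oracle for entailment in a DL $\mathcal L$, polynomial time suffices both to compute a difference-minimal syntactic CE for a problem in $\mathcal L$ and to decide whether a given syntactic CE is difference-minimal.

The only argument for (★) known to us is the original one. It embeds all CEs into a product "super-structure", makes that structure consistent while protecting a "safe" set of variables, and then minimizes its components in turn.

We need neither embeddings, safe sets nor a consistency repair. The two instances of a pattern clearly use the same predicates, and it turns out that nothing else ties them together. We can therefore reason about two ordinary ABoxes and build the pattern at the end.

**Contributions.** We do not prove (★) at full strength, because over the four DLs of [8] it is equivalent to P = NP. We settle it for each of these DLs under both readings of the definition, called *joint* and *strict* in Section 3. Table 1 gives an overview.

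1. We give short proofs of (★) for $\mathcal{EL}$ under the joint reading, and for $\mathcal{ALC}$ and $\mathcal{ALCI}$ under both. Under the joint reading, we also prove it in all four DLs for *weak* difference-minimality.
2. We show that (★) holds in each remaining case iff P = NP.
3. We determine the complexity of verifying conflict-minimality. This confirms [8, Theorem 18] for $\mathcal{EL}_\bot$ and gives the complementary class for $\mathcal{ALC}$ and $\mathcal{ALCI}$.

The proofs of the positive cases of (★) are in the main text. The remaining details are in the appendix.

| optimality | reading | $\mathcal{EL}$ | $\mathcal{EL}_\bot$ | $\mathcal{ALC}$, $\mathcal{ALCI}$ |
|---|---|---|---|---|
| diff-min | joint | in P (T6) | coNP-c (T8) | in P with oracle (T7) |
| diff-min | strict | coNP-c (T8) | coNP-c (T8) | in P with oracle (T7) |
| weak diff-min | joint | in P (T6) | in P (T6) | in P with oracle (T6) |
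| conf-min | both | trivial | ExpTime-c (T10) | NExpTime-c (T10) |

*Table 1: Verifying minimality of syntactic CEs.*

## 2 Description Logics

We use the standard syntax and semantics [3], without the unique name assumption. $\mathcal{EL}$ concepts are built from concept names using $\top$, $\sqcap$ and $\exists r.C$. The DL $\mathcal{EL}_\bot$ adds $\bot$, $\mathcal{ALC}$ further adds negation, and $\mathcal{ALCI}$ further adds inverse roles. Throughout, $\mathcal L$ is one of these four.

A knowledge base $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of a TBox $\mathcal T$ of inclusions $C\sqsubseteq D$ and an ABox $\mathcal A$ of assertions $A(c)$ and $r(c,d)$, both finite. The concept name $A$ or role name $r$ is the *predicate* of the assertion. We write $\mathrm{sig}(G)$ for the set of predicates in an ABox $G$. When $\mathcal T$ is fixed, $G\models\alpha$ abbreviates $\mathcal T\cup G\models\alpha$, and $G$ is *consistent* if $\mathcal T\cup G$ has a model.

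Entailment is in P for $\mathcal{EL}$ and $\mathcal{EL}_\bot$ [2]. For $\mathcal{ALC}$ and $\mathcal{ALCI}$, it is ExpTime-complete under polynomial-time many-one reductions [3, 12]. An entailment oracle also decides consistency, since $G$ is inconsistent iff $G\models A(c)$ for a fresh concept name $A$.

We use the usual deletion method for finding minimal sets (see, e.g., [4]). Given a set with a property that is inherited by supersets, delete single elements for as long as the property survives. We call this *pruning*. It yields a subset-minimal set with the property after polynomially many tests.

## 3 Contrastive Explanations

We first recall the definitions of [8]. A *contrastive explanation problem* (CP) is a tuple $P=\langle\mathcal K,C,a,b\rangle$ with $\mathcal K=\langle\mathcal T,\mathcal A\rangle$, $\mathcal K\models C(a)$ and $\mathcal K\not\models C(b)$. In particular, $\mathcal A$ is consistent. A *justification* is a subset-minimal $F\subseteq\mathcal A$ with $F\models C(a)$.

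A *pattern* $q(\vec x)$ is an ABox with variables in place of individuals, and $q(\vec c)$ is its instance under $x_i\mapsto c_i$. The vector $\vec c$ may contain repeated and fresh individuals. We only consider *syntactic* CEs, also as competitors in minimality conditions, and omit the adjective from now on.

**Definition 1.** A *CE* for $P$ is a tuple $E=\langle q_{com},q_{diff},\vec c,\vec d,\mathcal C\rangle$ such that, for the pattern $q=q_{com}\cup q_{diff}$:

- **C1** $q(\vec c)\models C(a)$ and $q(\vec d)\models C(b)$;
- **C2** $q(\vec c)\subseteq\mathcal A$;
- **C3** $q_{com}(\vec d)\subseteq\mathcal A$;
- **C4** $q(\vec c)$ is subset-minimal subject to C1 and C2;
- **C5** $\mathcal C$ is a minimal subset of $\mathcal A$ for which $(\mathcal A\setminus\mathcal C)\cup q(\vec d)$ is consistent.

We write $\mathrm{com}(E)=q_{com}(\vec d)$, $\mathrm{diff}(E)=q_{diff}(\vec d)$ and $\mathrm{conf}(E)=\mathcal C$. We call $E$ *conflict-free* if $\mathcal C=\emptyset$.

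Since C1 contains two entailments, C4 can be read in two ways.

- **Joint reading:** no $p\subseteq q$ with $p(\vec c)\subsetneq q(\vec c)$ satisfies C1.
- **Strict reading:** $q(\vec c)$ is a justification.

Both occur in [8]. Its informal description asks for a justification, while several of its proofs shrink an arbitrary pattern satisfying C1 to a CE, which requires the joint reading. Our statements hold under both readings unless one is named.

### 3.1 CEs as Pairs of ABoxes

**Definition 2.** A *witness* for $P$ is a pair $\langle F,G\rangle$ of ABoxes such that:

- **W1** $F\subseteq\mathcal A$ and $F\models C(a)$, and under the strict reading $F$ is a justification;
- **W2** $G$ is consistent and $G\models C(b)$;
- **W3** $\mathrm{sig}(F)=\mathrm{sig}(G)$.

**Lemma 3.**

1. *For every CE, $\langle q(\vec c),q(\vec d)\rangle$ is a witness.*
2. *Let $\langle F,G\rangle$ be a witness, and let $B,R\subseteq\mathcal A$ with $(\mathcal A\setminus R)\cup G$ consistent, as is always the case for $R=\mathcal A$. With an entailment oracle, one can compute in polynomial time a CE $E$ with $\mathrm{com}(E)\subseteq B$, $\mathrm{diff}(E)\subseteq G\setminus B$ and $\mathrm{conf}(E)\subseteq R$.*

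*Proof.* For (1), W1 follows from C1, C2 and C4, and W2 from C1 and C5. Instantiation does not change predicates, which gives W3.

For (2), consider all $\alpha\in F$ and $\beta\in G$ with the same predicate. For each such pair, create an atom with this predicate over new variables. Let $\vec c$ instantiate it to $\alpha$ and $\vec d$ to $\beta$. Put the atom into $q_{com}$ if $\beta\in B$, and into $q_{diff}$ otherwise. By W3, every assertion has a partner, so $q(\vec c)=F$ and $q(\vec d)=G$. Hence C1–C3 hold.

Now prune $q$ subject to C1. This gives C4 under the joint reading. Under the strict reading, $q(\vec c)$ is a subset of the justification $F$ that entails $C(a)$, so it equals $F$. Finally, prune $R$ subject to the consistency of $(\mathcal A\setminus R)\cup q(\vec d)$ to obtain C5. ∎

The super-structure of [8] also pairs up assertions. What Lemma 3 adds is that W3 is all one needs to know about the pairing.

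### 3.2 Optimality Criteria

**Definition 4.** Let $E$ be a CE and $B\subseteq\mathcal A$. A *$B$-improvement* of $E$ is a CE $E'$ with $\mathrm{com}(E')\subseteq B$ and $\mathrm{diff}(E')\subsetneq\mathrm{diff}(E)$. We call $E$

- *difference-minimal* if it has no $\mathcal A$-improvement;
- *weakly difference-minimal* if it has no $(\mathcal A\setminus\mathrm{conf}(E))$-improvement;
- *subset (cardinality) conflict-minimal* if no CE has a conflict set that is strictly smaller by inclusion (by size).

The first and third notions are those of [8]. The second forbids a competitor to use as commonality an assertion that $E$ retracts. It coincides with the first when $E$ is conflict-free.

## 4 Difference-Minimal Explanations

For a CE $E$, a set $B\subseteq\mathcal A$ and $\delta\in\mathrm{diff}(E)$, put

$$G_\delta=B\cup(\mathrm{diff}(E)\setminus\{\delta\}).$$

**Lemma 5.** *$E$ has a $B$-improvement iff there are $\delta\in\mathrm{diff}(E)$ and a witness $\langle F,G\rangle$ with $G\subseteq G_\delta$. From such a witness, a $B$-improvement can be computed in polynomial time with an entailment oracle.*

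*Proof.* Given an improvement $E'$, choose $\delta\in\mathrm{diff}(E)\setminus\mathrm{diff}(E')$ and apply Lemma 3(1) to $E'$. For the converse, apply Lemma 3(2) with $R=\mathcal A$. ∎

Both tasks in (★) thus reduce to searching for such a witness. To verify minimality, we run the search for each $\delta$. To compute a minimal CE, we proceed as follows.

1. Prune $\mathcal A$ to a justification $F$, and obtain $G$ from $F$ by exchanging the names $a$ and $b$. As $\mathcal T$ and $C$ mention no individuals, $\langle F,G\rangle$ is a witness. Lemma 3 turns it into a CE.
2. Replace the current CE by an improvement for as long as one exists.

The first difference has at most $|\mathcal A|$ elements, and every round shrinks it. So there are at most $|\mathcal A|$ rounds, all on objects of polynomial size. Only the search remains to be implemented.

**Theorem 6.** *Under the joint reading, and with an oracle for entailment in $\mathcal L$, one can compute a weakly difference-minimal CE and decide weak difference-minimality in polynomial time. In particular, (★) holds for $\mathcal{EL}$ under this reading.*

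*Proof.* Here $B=\mathcal A\setminus\mathrm{conf}(E)$. Thus $G_\delta$ is consistent by C5, and $\mathrm{sig}(G_\delta)\subseteq\mathrm{sig}(\mathcal A)$ by C2. Let $F_\delta$ consist of the assertions in $\mathcal A$ whose predicate occurs in $G_\delta$. Then $\mathrm{sig}(F_\delta)=\mathrm{sig}(G_\delta)$.

Every witness $\langle F,G\rangle$ with $G\subseteq G_\delta$ has $F\subseteq F_\delta$ by W3. By monotonicity, such a witness exists iff $\langle F_\delta,G_\delta\rangle$ is one, that is, iff $F_\delta\models C(a)$ and $G_\delta\models C(b)$. The search therefore takes two oracle calls.

In $\mathcal{EL}$, all ABoxes are consistent, so all CEs are conflict-free. ∎

For a conflict-free $E$, we have $F_\delta=\mathcal A$. Under the joint reading, such a CE is therefore difference-minimal iff $\mathrm{diff}(E)$ is a minimal set whose addition to $\mathcal K$ entails $C(b)$.

In the expressive DLs, the oracle is strong enough to carry out the whole search. This proves (★), although it does not give a practical algorithm.

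**Theorem 7.** *(★) holds for $\mathcal{ALC}$ and $\mathcal{ALCI}$.*

*Proof.* Consider this question: given $P$ and ABoxes $F^+$ and $G^+$, is there a witness $\langle F,G\rangle$ with $F\subseteq F^+$ and $G\subseteq G^+$? Trying all pairs of subsets decides it in exponential time. Since entailment is ExpTime-hard, one oracle call answers it.

Ask the question for $F^+=\mathcal A$ and $G^+=G_\delta$, with $B=\mathcal A$. If the answer is yes, prune $F^+$ and $G^+$ subject to the answer remaining yes. The resulting pair is itself a witness. ∎

The remaining cases cannot be proved unless P = NP.

**Theorem 8.** *For $\mathcal{EL}_\bot$ under either reading, and for $\mathcal{EL}$ under the strict reading:*

1. *deciding whether a given CE is difference-minimal is coNP-complete;*
2. *a difference-minimal CE can be computed in polynomial time iff P = NP.*

An oracle is of no help here, since entailment in these DLs is in P. The proof, in Appendix A, also locates the gap in [8]. Step P1 of that paper commits to one consistent part of the super-structure before minimizing the difference. A smaller difference may require another consistent part, and choosing it can amount to choosing a satisfying assignment.

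Both sources of hardness are known from other settings. For $\mathcal{EL}_\bot$, it is the search for a consistent subset with a given consequence, as in brave entailment [5, 6]. For $\mathcal{EL}$, it is the search for a justification containing a given axiom [11].

## 5 Conflict-Minimal Explanations

Koopmann et al. reduce signature-based abduction to finding conflict-free CEs. Lemma 3 shows that avoiding conflicts is itself a signature-restricted search for an ABox.

**Lemma 9.** *Let $R\subseteq\mathcal A$. Some CE $E$ has $\mathrm{conf}(E)\subseteq R$ iff there are an $F$ satisfying W1 and an ABox $G$ such that*

$$\mathrm{sig}(G)\subseteq\mathrm{sig}(F),\qquad G\models C(b),\qquad(\mathcal A\setminus R)\cup G\text{ is consistent.}\tag{†}$$

*Proof.* The forward direction follows from Lemma 3(1) and C5. Conversely, add to $G$ a copy of $F$ on fresh individuals. This establishes W3. It preserves (†), because $F$ is consistent and a disjoint union of models of $\mathcal T$ is a model of $\mathcal T$. Now apply Lemma 3(2). ∎

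Condition (†) mentions no patterns. We can therefore decide it with the canonical ABox of types due to Baader et al. [1], which also underlies [7, 8], without pairing types with individuals as in [8]. Appendix B gives the proof in full.

**Theorem 10.** *With fresh individuals allowed, deciding whether a given CE is subset or cardinality conflict-minimal is ExpTime-complete for $\mathcal{EL}_\bot$, and NExpTime-complete for $\mathcal{ALC}$ and $\mathcal{ALCI}$. Once the conflict set has been read, the time bounds depend only on the size of the CP.*

The class coNExpTime stated in [8, Theorem 18] is that of the complementary problem, which asks whether a smaller conflict set exists.

## 6 Conclusion and Future Work

Viewing a CE as two ABoxes with equal signatures gives short proofs of (★) for $\mathcal{ALC}$, for $\mathcal{ALCI}$, and for $\mathcal{EL}$ under the joint reading. In the other cases, (★) is equivalent to P = NP. Under the joint reading, weak difference-minimality is a tractable substitute in $\mathcal{EL}_\bot$.

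Lemma 3 also shows how loosely Definition 1 connects the two individuals. One could require patterns to be connected and to contain a variable that is instantiated to $a$ and to $b$. The hardness in Theorem 8 survives this restriction, as noted in Appendix A. We leave open whether Theorem 6 does.

## A Difference-Minimal Explanations

*Proof of Theorem 8.*

**Membership.** By Lemma 5, non-minimality is certified by some $\delta$ and a witness with $G\subseteq G_\delta$. Such a certificate has polynomial size and can be checked in polynomial time. This gives membership in coNP. If P = NP, certificates can also be found in polynomial time, so the procedure of Section 4 runs in polynomial time.

**Hardness.** Let $\varphi=\gamma_1\wedge\dots\wedge\gamma_m$ be a CNF formula with $m\geq1$ non-empty clauses. We adapt the usual encoding of clauses by inclusions, as used in [6, Theorem 9] and [8, Theorem 19]. For $N\in\{\bot,C\}$, the TBox consists of

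$$\begin{aligned}
&(1)\quad X\sqcap\exists r.L_\ell\sqsubseteq H_j&&\text{for each $j$ and each literal }\ell\in\gamma_j,\\
&(2)\quad Z\sqcap H_1\sqcap\dots\sqcap H_m\sqsubseteq C,\\
&(3)\quad X\sqcap Y\sqsubseteq C,\\
&(4)\quad X\sqcap\exists r.(L_v\sqcap L_{\neg v})\sqsubseteq N&&\text{for each variable }v.
\end{aligned}$$

A set $S$ of literals can be attached to an individual $i$ on separate successors or on one merged successor:

$$\begin{aligned}
\mathrm{Sep}_S(i)&=\{Z(i)\}\cup\{r(i,u_\ell),\,L_\ell(u_\ell)\mid\ell\in S\},\\
\mathrm{Mer}_S(i)&=\{Z(i)\}\cup\{r(i,e),\,L_\ell(e)\mid\ell\in S\}.
\end{aligned}$$

We omit $S$ when it contains all literals over the variables of $\varphi$. The two reductions mirror each other.

- **Case I** ($\mathcal{EL}_\bot$, either reading): $N=\bot$ and $\mathcal A=\{X(a),Y(a)\}\cup\mathrm{Sep}(a)\cup\mathrm{Mer}(b)$.
- **Case II** ($\mathcal{EL}$, strict reading): $N=C$ and $\mathcal A=\{X(a),Y(a)\}\cup\mathrm{Mer}(a)\cup\mathrm{Sep}(b)$.

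All right-hand sides are concept names or $\bot$. Consistency and entailed assertions are therefore determined by applying (1)–(4) as rules to the individuals of an ABox. An ABox over $\mathrm{sig}(\mathcal A)$ mentions neither $C$ nor any $H_j$, so no rule applies to an individual $i$ unless $X(i)$ is present.

In $\mathcal A$, only $a$ carries $X$, and in Case I rule (4) does not apply to $a$. Hence $\mathcal A$ is consistent, entails $C(a)$ by (3), and does not entail $C(b)$. We thus have a CP. It has the CE

$$E_0=\langle\emptyset,\ \{X(x),Y(x)\},\ \langle a\rangle,\ \langle b\rangle,\ \mathcal C\rangle,$$

where $\mathcal C=\{r(b,e)\}$ in Case I and $\mathcal C=\emptyset$ in Case II.

Every witness $\langle F,G\rangle$ has $X(b)\in G$, since $G$ is consistent and some rule must apply to $b$. As $X(b)\notin\mathcal A$, the difference of every CE contains $X(b)$.

**Claim.** *Some CE has difference $\{X(b)\}$ iff $\varphi$ is satisfiable.*

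*Proof of Claim.* By Lemma 3, such a CE exists iff there is a witness $\langle F,G\rangle$ with $G\subseteq\mathcal A\cup\{X(b)\}$.

(⇐) Among the literals made true by a satisfying assignment, choose a minimal set $S$ that meets every clause. In Case I, take

$$F=\{X(a)\}\cup\mathrm{Sep}_S(a),\qquad G=\{X(b)\}\cup\mathrm{Mer}_S(b).$$

In Case II, exchange $\mathrm{Sep}$ and $\mathrm{Mer}$. The two ABoxes have the same signature. Rules (3) and (4) apply in neither, so both are consistent. Rules (1) and (2) derive $C(a)$ and $C(b)$, respectively.

Moreover, $F$ is a justification. Both $X(a)$ and $Z(a)$ are needed. Deleting any other assertion detaches a literal of $S$ from $a$, and by minimality of $S$ some $H_j(a)$ is then lost.

(⇒) Let $S$ be the set of literals $\ell$ such that $G$ contains $r(b,w)$ and $L_\ell(w)$ for some $w$. Rule (3) does not apply to $b$, since $Y(b)\notin G$. Nor does rule (4): in Case I because $G$ is consistent, and in Case II because each successor of $b$ carries at most one literal. So $C(b)$ is derived by (2). Hence $X(b),Z(b)\in G$, and $S$ meets every clause.

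It remains to show that $S$ contains no complementary pair. In Case I, such a pair would sit on $e$ and make (4) apply to $b$.

In Case II, $F$ is a justification, so $F\subseteq\{X(a),Y(a)\}\cup\mathrm{Mer}(a)$. No predicate occurs twice in the latter set. Thus W3 forces $F\supseteq\{X(a)\}\cup\mathrm{Mer}_S(a)$. A complementary pair in $S$ would let (4) derive $C(a)$ from $F\setminus\{Z(a)\}$, contradicting the minimality of $F$. ■

Consequently, $E_0$ is difference-minimal iff $\varphi$ is unsatisfiable, which proves coNP-hardness. Furthermore, for any difference-minimal CE $E$, we have $\mathrm{diff}(E)=\{X(b)\}$ iff $\varphi$ is satisfiable. Computing such an $E$ therefore decides satisfiability. ∎

The reduction does not depend on disconnected patterns or on fresh individuals. The two ABoxes in (⇐) are instances of the tree-shaped pattern $\{X(x),Z(x)\}\cup\{r(x,y_\ell),L_\ell(y_\ell)\mid\ell\in S\}$, whose root is instantiated to $a$ and to $b$.

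## B Conflict-Minimal Explanations

*Proof of Theorem 10.*

**Membership.** Let $\mathcal S$ contain the subconcepts of $\mathcal T$ and $C$, and the concept names of $\mathcal A$. The *type* of an element in a model of $\mathcal T$ is the set of concepts in $\mathcal S$ that it satisfies. Define an interpretation $\mathcal M$ over the signature of $P$ as follows.

- Its elements are the types realized in models of $\mathcal T$.
- A concept name $A$ holds at $t$ if $A\in t$.
- There is an $r$-edge from $t$ to $t'$ if some model of $\mathcal T$ has an $r$-edge from an element of type $t$ to one of type $t'$.

Exponentially many $\mathcal{ALCI}$ satisfiability tests of polynomial size determine $\mathcal M$, so it can be computed in exponential time.

By induction on $D\in\mathcal S$, we have $t\in D^{\mathcal M}$ iff $D\in t$. The Boolean cases are immediate. Consider $D=\exists\rho.D'$, for a role or inverse role $\rho$. If $D\in t$, a model realizing $t$ supplies a $\rho$-successor whose type contains $D'$. Conversely, a $\rho$-edge from $t$ to a type containing $D'$ comes from a model, so $D\in t$. In particular, $\mathcal M$ satisfies $\mathcal T$.

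A *typing* of an ABox $G$ over $\mathrm{sig}(\mathcal A)$ is a map $\tau$ from individuals to types under which all assertions of $G$ hold in $\mathcal M$. A typing turns $\mathcal M$ into a model of $\mathcal T\cup G$. Conversely, every such model gives a typing, by sending each individual to its type. Hence

$$G\not\models C(c)\quad\text{iff}\quad G\text{ has a typing }\tau\text{ with }C\notin\tau(c).\tag{‡}$$

For $F\subseteq\mathcal A$, let $M_F$ be the ABox of all assertions over $\mathrm{sig}(F)$ that hold in $\mathcal M$, with a fresh individual $[t]$ standing for each type $t$.

**Claim.** *Some $G$ satisfies (†) iff $\mathcal A\setminus R$ has a typing $\tau$ with $M_F\models C([\tau(b)])$.*

*Proof of Claim.* (⇒) Take a typing $\tau$ of $(\mathcal A\setminus R)\cup G$. The map $c\mapsto[\tau(c)]$ sends $G$ into $M_F$. Every model of $\mathcal T\cup M_F$ thus becomes a model of $G$ when $c$ is interpreted like $[\tau(c)]$. It therefore satisfies $C([\tau(b)])$.

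(⇐) Obtain $G$ from $M_F$ by renaming $[\tau(b)]$ to $b$. Then $G\models C(b)$. Together with $[t]\mapsto t$, the map $\tau$ is a typing of $(\mathcal A\setminus R)\cup G$, so this ABox is consistent. ■

By Lemma 9, $E$ is conflict-minimal iff $M_F\not\models C([\tau(b)])$ for all $R\subseteq\mathcal A$ smaller than $\mathrm{conf}(E)$, all $F$ satisfying W1, and all typings $\tau$ of $\mathcal A\setminus R$. Only the values of $\tau$ on $b$ and on the individuals of $\mathcal A$ matter, so these triples can be listed in exponential time.

In $\mathcal{EL}_\bot$, each non-entailment is decided in time polynomial in the sizes of $M_F$ and $P$. This gives ExpTime. In $\mathcal{ALCI}$, we guess for each triple a typing of $M_F$ as in (‡) and check it. This gives NExpTime.

**Hardness.** Like [8], we reduce from *instance query emptiness*. The input is a TBox $\mathcal T_0$, a finite set $\Sigma$ of predicates and a concept name $Q$. We call $Q$ *empty* if there is no ABox $G_0$ over $\Sigma$ such that $\mathcal T_0\cup G_0$ has a model and entails $Q(b)$. Emptiness is ExpTime-hard for $\mathcal{EL}_\bot$ and NExpTime-hard for $\mathcal{ALC}$ [1]; see [7, Section 3] for this formulation.

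Take fresh concept names $U,V,X,Y,C$ and a fresh role name $s$, and write $W$ for $U\sqcap V$. Let $D^W$ result from $D$ by recursively replacing each $\exists r.D'$ with $\exists r.(W\sqcap D')$. Let $D_\Sigma$ be the conjunction of all concept names in $\Sigma$ and all $\exists r.\top$ with $r\in\Sigma$. The TBox $\mathcal T$ consists of

$$\begin{aligned}
&(5)\quad W\sqcap D_1^W\sqsubseteq D_2^W\qquad\text{for each }D_1\sqsubseteq D_2\in\mathcal T_0,\\
&(6)\quad W\sqcap Q\sqsubseteq C,\\
&(7)\quad X\sqcap U\sqcap\exists s.V\sqcap D_\Sigma\sqsubseteq C,\\
&(8)\quad X\sqcap Y\sqsubseteq\bot.
\end{aligned}$$

An interpretation satisfies (5) iff $W$ has no instances or the restriction to $W$ satisfies $\mathcal T_0$. Put $\mathcal A=F_0\cup\{Y(b)\}$, where

$$F_0=\{X(a),U(a),s(a,a'),V(a')\}\cup\{A(a)\mid A\in\Sigma\}\cup\{r(a,a')\mid r\in\Sigma\}.$$

No individual of $\mathcal A$ carries both $U$ and $V$. So $\mathcal A\cup\{C(a)\}$, read as an interpretation, satisfies $\mathcal T$, and so does every proper subset of $F_0$. With (7), this shows that we have a CP and that $F_0$ is a justification.

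Use all of $F_0$ as the difference pattern, with $\vec c=\langle a,a'\rangle$ and $\vec d=\langle b,b'\rangle$ for a fresh $b'$. This gives a CE with conflict set $\{Y(b)\}$. It is conflict-minimal, in either sense, iff no conflict-free CE exists. The following claim thus completes the reduction.

**Claim.** *A conflict-free CE exists iff $Q$ is not empty.*

*Proof of Claim.* (⇐) Let $G_0$ show that $Q$ is not empty. We may assume that it avoids $a$ and $a'$. Obtain $G$ by adding $U(c)$ and $V(c)$ for $c=b$ and for every individual $c$ of $G_0$. The restriction to $W$ of any model of $\mathcal T\cup G$ is a model of $\mathcal T_0\cup G_0$. Hence $G\models C(b)$ by (6).

For consistency, take a model of $\mathcal T_0\cup G_0$. Make $U,V,Y,C$ true everywhere and $X$ nowhere, and form the disjoint union with $F_0\cup\{C(a)\}$. The result is a model of $\mathcal T\cup\mathcal A\cup G$. Now apply Lemma 9 with $F=F_0$ and $R=\emptyset$.

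(⇒) Lemma 9 gives an ABox $G$ over $\mathrm{sig}(\mathcal A)$ such that $G\models C(b)$ and $\mathcal A\cup G$ is consistent. By (8), $X(b)\notin G$. Let $I$ be the set of individuals $c$ with $U(c),V(c)\in G$. Let $G_0$ contain the assertions of $G$ over $\Sigma$ whose individuals all lie in $I$. Suppose that $Q$ is empty.

If $I\neq\emptyset$, restricting a model of $\mathcal T\cup G$ to $W$ shows that $\mathcal T_0\cup G_0$ has a model. By emptiness, it has a model $\mathcal J$ in which $Q(b)$ fails. Duplicating elements if necessary, we may assume that the individuals in $I$ denote distinct elements. Make $U$ and $V$ true throughout $\mathcal J$, and make $X$, $Y$ and $s$ empty. If $I=\emptyset$, let $\mathcal J$ have no elements.

Extend $\mathcal J$ by a new element for each individual outside $I$ that occurs in $G$ or equals $b$. Add all assertions of $G$, and let $C$ hold everywhere except at $b$. The result satisfies $\mathcal T$:

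- $W$ holds exactly on $\mathcal J$, where no predicate of $\mathcal T_0$ has changed. This gives (5).
- Neither $W\sqcap Q$ nor $X$ holds at $b$. This gives (6) and (7).
- $X$ and $Y$ hold only where the consistent ABox $G$ asserts them. This gives (8).

We have built a model of $\mathcal T\cup G$ in which $C(b)$ fails, a contradiction. ■

The reduction takes polynomial time and stays within the DL of $\mathcal T_0$. Hardness for $\mathcal{ALCI}$ follows from hardness for $\mathcal{ALC}$. ∎
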